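\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\htar}{\bar{\pi}}
\newcommand{\havg}{\pi_{avg}}
\newcommand{\Unaive}{\hat{U}_{naive}}
\newcommand{\Ubal}{\hat{U}_{bal}}
\newcommand{\Uwt}{\hat{U}_{weight}}
\newcommand{\Ulam}{\hat{U}_{\lambda}}

\title{A Simpler Proof of Variance Reduction for\\ Bandit Feedback from Multiple Loggers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A new policy for an interactive system can be evaluated offline from the logs of its predecessors. Agarwal, Basu, Schnabel and Joachims showed that dividing each record by the average propensity of the loggers, instead of by the propensity of its own logger, never increases the variance of the Inverse Propensity Score (IPS) estimator. Existing proofs calculate moments of both estimators and then bound the second moments and the means separately. In this paper, we obtain the theorem by expanding one square around the true utility. The cross term cancels at every context--action pair, so no moment of the balanced estimator has to be calculated, not even its mean. The proof covers arbitrary log sizes, signed feedback, zero propensities and infinite variances. It also gives the exact amount of variance saved and the case of equality.
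\end{abstract}

\section{Introduction}

Search engines, recommenders and ad-placement systems change their policies often, and each deployed policy leaves a log behind. Counterfactual estimators use these logs to predict how well a new policy would do, without exposing users to it. With several logs, there are two natural ways to correct for the way the data was collected. The naive IPS estimator divides each record by the propensity of the policy that produced it. The balanced IPS estimator divides by the average propensity of all the logging policies.

The main theorem of Agarwal et al.~\cite[Section 5]{agarwal} states that the balanced estimator never has larger variance than the naive one. The comparison cannot be made one log at a time, since balancing may raise the variance contributed by an individual log. Moreover, the balanced terms have different means in different logs. Earlier proofs therefore use one inequality for the second moments and a separate argument for these means.

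In this paper, we avoid that split by measuring every term from the true utility $U$. For a naive term, the mean squared distance from $U$ is exactly its variance. For a balanced term, it is an upper bound on the variance, whatever the mean may be. It remains to compare the two sums of squared distances, and these differ by a sum of squares at every context--action pair. The complete argument is the proof of Theorem~\ref{thm:main}. For completeness, we also prove the other theorem of~\cite{agarwal}, on optimally weighted logs, by the same kind of expansion.

\section{Related Work}

The balanced estimator is the balance heuristic of Veach and Guibas~\cite{veach} from multiple importance sampling. They minimize second moments point by point and bound the squared means separately, which leaves an additive error term. Working point by point is their idea. We do so around $U$ instead of around zero.

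In importance sampling, the inequality without an error term predates~\cite{agarwal}. It is Theorem~1 of Elvira et al.~\cite{elvira15}, who refer to Martino et al.~\cite{martino} for the proof. Agarwal et al.\ write out both variances and apply the Cauchy--Schwarz inequality twice. Mukerjee and Elvira~\cite{mukerjee} use the same two kinds of bound to prove a finer ordering of sampling schemes. The shortest route we know passes through a third estimator, whose samples are drawn i.i.d.\ from the average policy \cite{elvira19}, \cite[Section 2.2]{sbert}. One of its steps is the law of total variance, as Kallus et al.~\cite{kallus} note. We compare our proof with this route in Section~\ref{sec:compare}.

The algebra we use is classical. It is the parallel-axis (K\"onig--Huygens) identity for a weighted mean, which also underlies the Rao--Blackwell theorem. It is known as well that mixture weights are the Rao--Blackwellization of the individual weights when the sampling distribution is chosen at random~\cite{douc}. Our contribution is only the shorter argument obtained by applying this identity directly to the fixed logs, centered at $U$.

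A separate line of work finds estimators that improve on the balanced one, using optimal weights or control variates \cite{kondapaneni,kallus,huh}. We do not need these results, or any other cited result, in our proofs.

\section{Problem Setting}

We work in the setting of~\cite{agarwal}. A context $x\in\mathcal X$ is drawn with probability $\Pr(x)$, a policy $\pi$ picks an action $y\in\mathcal Y$ with probability $\pi(y|x)$, and the system observes feedback $\delta(x,y)\in\mathbb R$. Fix a target policy $\htar$ and write $c(x,y)=\delta(x,y)\htar(y|x)$.

\begin{definition}[Utility]
The utility of the target policy is
\[
U=\sum_{x,y}\Pr(x)\,c(x,y),
\]
where the sum is assumed to converge absolutely.
\end{definition}

There are $m$ logging policies $\pi_1,\dots,\pi_m$. Policy $\pi_i$ contributes $n_i\ge1$ pairs $(x^i_j,y^i_j)$ with their feedback, each drawn from $\Pr(x)\pi_i(y|x)$. All $n=\sum_i n_i$ records are independent. We write $\E_i$ and $\Var_i$ for the mean and variance over one record of logger $i$, and $\E$ and $\Var$ for those over all the data. We usually omit the arguments $x,y$.

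\begin{definition}[Support]
A policy $\pi$ has \emph{support} for $\htar$ if $\pi(y|x)>0$ whenever $c(x,y)\neq0$.
\end{definition}

We set $0/0=0$. If $\pi$ has support for $\htar$, then $\pi\cdot(c/\pi)=c$ at every pair, including those where $\pi$ vanishes.

\section{Naive Inverse Propensity Scoring}

\begin{definition}[Naive IPS Estimator]
Suppose that every $\pi_i$ has support for $\htar$. Then
\[
\Unaive=\frac1n\sum_{i=1}^m\sum_{j=1}^{n_i}a_i(x^i_j,y^i_j),
\qquad\text{where } a_i=\frac{c}{\pi_i}.
\]
\end{definition}

Since $\pi_ia_i=c$, every single term of this estimator is unbiased:
\begin{equation}\label{eq:mean}
\E_i[a_i]=\sum_{x,y}\Pr(x)\,c(x,y)=U.
\end{equation}

\section{Balanced Inverse Propensity Scoring}

\begin{definition}[Balanced IPS Estimator]
Let $\havg=\frac1n\sum_i n_i\pi_i$. Then
\[
\Ubal=\frac1n\sum_{i=1}^m\sum_{j=1}^{n_i}b(x^i_j,y^i_j),
\qquad\text{where } b=\frac{c}{\havg}.
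\]
\end{definition}

\begin{theorem}[{\cite[Section 5]{agarwal}}]\label{thm:main}
If every logging policy has support for $\htar$, then
\[
\Var[\Ubal]\le\Var[\Unaive].
\]
\end{theorem}

\begin{proof}
At each pair $(x,y)$ we have $\sum_i n_i\pi_i\,(a_i-b)=nc-nc=0$. Since $b-U$ does not depend on $i$, the cross term cancels when we square $a_i-U=(a_i-b)+(b-U)$ and sum with weights $n_i\pi_i$:
\begin{equation}\label{eq:square}
\sum_i n_i\pi_i\,(a_i-U)^2=\sum_i n_i\pi_i\,(a_i-b)^2+\sum_i n_i\pi_i\,(b-U)^2 .
\end{equation}
Drop the first sum on the right, multiply by $\Pr(x)$, and sum over $(x,y)$. By independence and~\eqref{eq:mean},
\[
n^2\Var[\Unaive]=\sum_i n_i\E_i[(a_i-U)^2]
\ge\sum_i n_i\E_i[(b-U)^2]
\ge\sum_i n_i\Var_i[b]=n^2\Var[\Ubal].
\]
The last inequality holds because $\Var_i[b]=\E_i[(b-U)^2]-(\E_i[b-U])^2$.
\end{proof}

Note that the cancellation takes place in a finite sum over loggers, and only nonnegative terms are then summed over $(x,y)$. The proof is therefore valid when a variance is infinite; the mean $\E_i[b]$ always exists because $\pi_i|b|\le n|c|$. For continuous contexts or actions, read the policies as densities with respect to a common measure and the sums over $(x,y)$ as integrals.

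\subsection{Comparison with Earlier Proofs}\label{sec:compare}

In its most compact form, the route through the average policy \cite{elvira19,sbert} reads
\begin{align*}
n\Var[\Ubal]\le\Var_{avg}[b]
&=\sum_{x,y}\Pr(x)\frac{c^2}{\havg}-U^2\\
&\le\sum_i\frac{n_i}{n}\Big(\sum_{x,y}\Pr(x)\frac{c^2}{\pi_i}-U^2\Big)=n\Var[\Unaive],
\end{align*}
where $\Var_{avg}$ refers to a record drawn from $\havg$. Besides independence and~\eqref{eq:mean}, this chain rests on four ingredients:
\begin{enumerate}
\item a second sampling scheme, compared with the actual one by the law of total variance;
\item the unbiasedness of $b$ under that scheme, which makes the two terms $U^2$ agree;
\item formulas for the second moments of $a_i$ and $b$;
\item the inequality between the arithmetic and harmonic means of the propensities.
\end{enumerate}
The proof in~\cite{agarwal} has the same structure, with a Cauchy--Schwarz bound on the squared means in place of the first ingredient. One can also trade the last two ingredients for the Rao--Blackwell theorem, at the cost of randomizing the logger and computing its conditional distribution given the record.

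Our proof replaces these four ingredients by the expansion~\eqref{eq:square} and the definition of variance. Each of its two inequalities discards explicit squares. These squares equal the slack in the first and fourth ingredients, so the saving comes from no longer having to set up and prove those bounds.

\subsection{Quantifying the Variance Reduction}

Keeping the discarded squares turns the theorem into an identity.

\begin{proposition}[Variance Gap]\label{prop:gap}
Suppose that every logging policy has support for $\htar$ and that $\Var[\Unaive]$ is finite. Let $d_i=a_i-b$. Then
\[
\Var[\Unaive]-\Var[\Ubal]=\frac1{n^2}\sum_i n_i\Big(\E_i[d_i^2]+(\E_i[d_i])^2\Big).
\]
The gap is zero if and only if $\pi_1(y|x)=\dots=\pi_m(y|x)$ whenever $\Pr(x)c(x,y)\ne0$.
\end{proposition}

\begin{proof}
In the proof of Theorem~\ref{thm:main}, the first inequality discards $\sum_i n_i\E_i[d_i^2]$. The second discards $\sum_i n_i(\E_i[b-U])^2$, and $\E_i[b-U]=-\E_i[d_i]$ by~\eqref{eq:mean}. This gives the formula. The gap thus vanishes exactly when $d_i=0$ wherever $\Pr(x)\pi_i(y|x)>0$, for every $i$. Where $c=0$, all $d_i$ are zero. Where $c\neq0$, all $\pi_i$ are positive, and $d_i=0$ is equivalent to $\pi_i=\havg$.
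\end{proof}

The statistic $\hat G=n^{-2}\sum_{i,j}d_i(x^i_j,y^i_j)^2$ can be computed from the logs and the policies without knowing $U$. Since $(\E_i[d_i])^2\le\E_i[d_i^2]$, the gap always lies between $\E[\hat G]$ and $2\E[\hat G]$.

As an illustration, Table~\ref{tab:toy} shows the toy example of~\cite{agarwal}, in which $n_1=n_2=1$ and $U=8.2$. Its two contexts are symmetric, so we list only one. In each row $\pi_1d_1+\pi_2d_2=0$, which is the cancellation behind~\eqref{eq:square}. The two parts of the formula in Proposition~\ref{prop:gap} are approximately $39.66$ and $12.18$. Their sum, $51.84$, is the difference between the variances $64.27$ and $12.43$ reported in~\cite{agarwal}.

\begin{table}[ht]
\centering
\begin{tabular}{rrrrrrrrr}
\toprule
$\delta$ & $\htar$ & $\pi_1$ & $\pi_2$ & $a_1$ & $a_2$ & $b$ & $d_1$ & $d_2$\\
\midrule
$10$ & $0.8$ & $0.2$ & $0.9$ & $40$ & $80/9$ & $160/11$ & $280/11$ & $-560/99$\\
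$1$ & $0.2$ & $0.8$ & $0.1$ & $1/4$ & $2$ & $4/9$ & $-7/36$ & $14/9$\\
\bottomrule
\end{tabular}
\caption{For each action, the differences between naive and balanced terms cancel when weighted by the propensities.}
\label{tab:toy}
\end{table}

\section{Weighted IPS Estimator}

The other theorem of~\cite{agarwal} concerns estimators that keep the naive terms but give each log its own weight. It is an instance of inverse-variance weighting. The argument below is the classical one, and we claim no novelty for it.

\begin{definition}[Weighted IPS Estimator]
Suppose that every $\pi_i$ has support for $\htar$ and that each $\sigma_i^2=\Var_i[a_i]$ is positive and finite. For real weights with $\sum_i n_i\lambda_i=1$, let
\[
\Ulam=\sum_{i=1}^m\lambda_i\sum_{j=1}^{n_i}a_i(x^i_j,y^i_j).
\]
The estimator $\Uwt$ uses the weights $\lambda_i^*=V/\sigma_i^2$, where $V=\big(\sum_i n_i/\sigma_i^2\big)^{-1}$.
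\end{definition}

The weights $\lambda_i^*$ satisfy the constraint, and every $\Ulam$ is unbiased by~\eqref{eq:mean}.

\begin{theorem}[{\cite[Section 6]{agarwal}}]
Under these assumptions, $\Var[\Uwt]=V\le\Var[\Ulam]$.
\end{theorem}

\begin{proof}
Square $\lambda_i=(\lambda_i-\lambda_i^*)+\lambda_i^*$ and sum with weights $n_i\sigma_i^2$. The cross term cancels, because
\[
\sum_i n_i\sigma_i^2\lambda_i^*(\lambda_i-\lambda_i^*)=V\sum_i n_i(\lambda_i-\lambda_i^*)=0 .
\]
Also $\sum_i n_i\sigma_i^2(\lambda_i^*)^2=V\sum_i n_i\lambda_i^*=V$. By independence,
\[
\Var[\Ulam]=\sum_i n_i\sigma_i^2\lambda_i^2=V+\sum_i n_i\sigma_i^2(\lambda_i-\lambda_i^*)^2 .
\]
The last sum is nonnegative and vanishes at $\lambda=\lambda^*$.
\end{proof}

\section{Conclusion}

We gave a direct proof that the balanced IPS estimator has no more variance than the naive one. At each context--action pair, the balanced term is a weighted mean of the naive terms, and so it is at least as close in weighted mean square to any fixed number. Taking that number to be the true utility proves the theorem, and the discarded squares give the exact reduction.

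The expansion~\eqref{eq:square} makes no use of independence, which enters only when the variances of the records are added. A natural next question is what it yields when later logging policies are trained on earlier logs.

\end{document}
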